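# A Cheap Query Is a Cheap Lesson: Fee-Dependent Minimax Regret in Online Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that may correct a purchased answer may also ignore it, so trying an expert should cost little when the expert charges little. The existing guarantee for online deferral with corrections is nevertheless of order $\sqrt T\log T$ at every price. We determine how the minimax regret depends on the fees. The loss is squared, the data are arbitrary, and the comparators are $e^L$ policies that each choose one of $K$ experts and correct its answer. Let $B$ be the sum of the fees and let $G$ bound the comparators' total saving over free prediction. With one purchase per round, the minimax regret is of order
$$\min\Big\{G,\ L+\sqrt{L\,(BT+(K-1)G)}\Big\}.$$
If the learner may also pay for second opinions, the fees alone set the worst-case rate. For $\beta_1\ge\dots\ge\beta_K$ it is the smaller of $T$ and
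$$L+\sqrt{LBT}+\max_{2\le k\le K}\min\Big\{\sqrt{kLT},\ (k\beta_{k-1}\beta_kLT^2)^{1/3}\Big\}.$$
Both rates are tight up to a factor $O(\log(K+1))$ for every vector of normalized fees in $[0,1/2]^K$. A learner that must deploy answers unchanged suffers regret of order $\sqrt T$ even when they are free.

## 1 Introduction

In learning to defer, a router either uses an internal prediction or pays an expert for an answer (Madras et al., 2018; Mozannar and Sontag, 2020; Mao et al., 2024). Montreuil et al. (2026) let an online learner correct the answer before deploying it. Under realizability assumptions they prove pseudo-regret $O(\sqrt T\log(T+1))$. Their experiments vary the fee over a fifty-fold range, but no fee appears in their bound.

Consider a forecaster who can buy a second weather model's output for a tiny sum. If every purchased forecast must be published, testing an unknown model is risky however little it costs. If the forecaster may publish something close to her own prediction, the test costs only the fee. This suggests a question: *how does the cost of learning depend on the price of an answer?* The small-fee regime is the relevant one. Relative to the squared residual bound, the fees in the three real-data benchmarks of Montreuil et al. lie between $3\cdot10^{-4}$ and $2\cdot10^{-3}$.

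The difficulty is that ignoring an answer makes the query safe but does not remove the noise in what is learned from it. Our learner instead buys answers slightly more often than it trusts them and shrinks them by the matching amount. The curvature of the squared loss rewards this shrinkage, and the reward cancels the variance of the loss estimates. With several experts, the learner must also compare experts with each other. A second opinion is then needed, and which second opinion to buy depends on the whole fee vector.

The paper makes three contributions. (i) With one purchase per round, we show that regret is governed by the fees and by the saving that consultation can deliver. For one expert with fee $\beta$ it is $O(L+\sqrt{L\beta T})$. (ii) With paid second opinions, we obtain a rate that depends only on the fees. For equal fees it has four regimes, including one of order $(\beta T)^{2/3}$ that cannot occur with a single expert. (iii) We prove matching lower bounds, which also cover learners that buy answers one after another adaptively. The upper bounds hold with high probability and need no model of responses or risks.

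## 2 Related work

**Learning to defer.** Duy et al. (2026) study online deferral with varying experts, and Montreuil et al. (2026) introduce the correction step studied here. EXP4 (Auer et al., 2002) competes with any finite class of deferral policies at rate $O(\sqrt{KLT})$, again regardless of the fees. Theorem 1 refines this rate and is close in form to the gain-dependent bounds of that paper. Our gains are measured against free prediction and may be negative.

**Curvature and limited advice.** When all answers are free, averaging gives regret $O(L)$ (Vovk, 1990; Kivinen and Warmuth, 1999). The closest work is by Saad and Blanchard (2023). They obtain regret independent of $T$ by playing the midpoint of two sampled experts, and they show that one observation per round forces $\Omega(\sqrt{KT})$. We borrow their central idea of cancelling estimation variance with the gain from averaging. Their answers carry no price, and buying extra answers on every round would cost order $\beta T$ here. Estimating loss differences follows Thune and Seldin (2018). Van der Hoeven et al. (2022) spend the gain from curvature on other purposes, and Neu and Zhivotovskiy (2020) obtain related fast rates from abstention.

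**Paid observations.** With general bounded losses and observations priced at $\beta$, Seldin et al. (2014) obtain regret $O((\beta K\log K)^{1/3}T^{2/3}+\sqrt{T\log K})$. Variants appear in Yun et al. (2018), Tucker et al. (2023) and *The Cost of Information* (2026). In those models observations arrive too late to improve the current prediction, and worst-case regret of order $\sqrt T$ remains at price zero. Van der Hoeven et al. (2023) study a different problem, in which payments determine the experts' accuracy. We know of no earlier fee-dependent minimax rate for predicting from purchased answers under squared loss.

## 3 Background

For $Y,z\in[-1,1]$, the loss $\ell(z)=(Y-z)^2$ lies in $[0,4]$ and is $4$-Lipschitz in $z$. For fixed $Y$ and any random prediction $Z$,
$$\ell(\mathbb EZ)=\mathbb E\,\ell(Z)-\operatorname{Var}Z.\tag{1}$$
Thus averaging predictions beats sampling among them by exactly their variance. We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants.

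## 4 Protocol and comparator

**Protocol.** On round $t$, the public history $\mathcal F_t$ contains a context, an internal prediction $h_t$, at most $K$ available experts, and their fees $\beta_{t,j}\in[0,1]$. Let $B_t$ be the sum of these fees. The outcome $Y_t$ and the answers $M_{t,j}$ have an arbitrary joint law given $\mathcal F_t$, independent of the learner's fresh randomness.

We assume $|Y_t-h_t|\le1$ and translate so that $h_t=0$. Predictions are clipped to $[-1,1]$, which cannot increase the loss. For a general residual bound $R$, divide predictions by $R$ and fees by $R^2$.

The learner buys answers, predicts, and then sees $Y_t$. Its cost $C_t$ is its loss plus all fees paid. We compare three protocols.

- **Direct:** the learner may buy any answers, but must deploy $h_t$ or one of them unchanged.
- **Single:** the learner buys at most one answer and may predict any function of it.
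- **Open:** the learner buys any answers, possibly one after another, and may predict any function of them.

**Policies and regret.** A policy $\pi$ uses $\mathcal F_t$ to choose an action $j_t(\pi)$ and a correction function. The action is an available expert or the free action $0$. Its prediction $z_t(\pi)\in[-1,1]$ is the corrected answer, or $0$ for the free action. Its cost is $C_t(\pi)=\ell_t(z_t(\pi))+\beta_{t,j_t(\pi)}$, with $\beta_{t,0}=0$.

Fix a finite class $\Pi$ and $\delta\in(0,1)$, and put $L=\log(2|\Pi|/\delta)$. Writing $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, define regret and saving by
$$\operatorname{Reg}_T(\pi)=\sum_{t\le T}\mathbb E_t[C_t-C_t(\pi)],\qquad G(\pi)=\sum_{t\le T}\mathbb E_t[\ell_t(0)-C_t(\pi)].$$
Always predicting freely has regret $G(\pi)\le T$.

## 5 Hedged consultation

Both algorithms keep weights on $\Pi$. They differ in how they turn these weights into purchases. We omit the round index when describing one round.

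### 5.1 Learning the weights

Start from uniform weights $p_1$. Given cost estimates $\widehat C_t(\pi)$, update
$$p_{t+1}(\pi)\propto\frac{p_t(\pi)}{1+\eta\widehat C_t(\pi)}.$$
This is exponential weighting with downward-biased estimates, in the spirit of Neu (2015). Put $\bar C_t=\sum_\pi p_t(\pi)C_t(\pi)$ and $Q_t=\sum_\pi p_t(\pi)\widehat C_t(\pi)^2$.

**Lemma 1.** *Suppose $\eta\widehat C_t(\pi)\ge-1/2$. Suppose also that, given $\mathcal F_t$, $Y_t$ and all answers, the mean of $\widehat C_t(\pi)$ is $C_t(\pi)$ plus a bounded term that does not depend on $\pi$. Then with probability at least $1-\delta$, for all $\pi\in\Pi$,*
$$\sum_{t\le T}\mathbb E_t\big[\bar C_t-2\eta Q_t-C_t(\pi)\big]\le 2L/\eta .$$

The learner must therefore beat the weighted average cost $\bar C$ by about $2\eta Q$.

Let $w_j$ be the total weight of policies choosing action $j$, and let $m_j$ be their weighted mean prediction ($m_j=0$ if $w_j=0$). The learner can compute $m_j$ once it has bought answer $j$. Put $g_j=\ell(m_j)$ and $V=\sum_\pi p(\pi)(z(\pi)-m_{j(\pi)})^2$. By (1),
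$$\bar C=\sum_jw_j(g_j+\beta_j)+V.\tag{2}$$

### 5.2 One purchase

Let $\gamma=100\eta\le1/K$ and $\kappa=(K-1)\gamma$. Buy the answer of available expert $j$ with probability $q_j$ and predict $\lambda_jm_j$, where
$$q_j=(1-K\gamma)w_j+\gamma,\qquad \lambda_j=(1-\kappa)w_j/q_j.$$
With the remaining probability, predict $0$. Note that $q_j(1-\lambda_j)=\gamma(1-w_j)$, so $\lambda_j\in[0,1]$. An expert with little weight is still tried, but its answer is almost ignored.

If expert $I$ is bought, set
$$\widehat C(\pi)=\beta_{j(\pi)}+\frac{\mathbf 1\{j(\pi)=I\}\,(\ell(z(\pi))-g_I)}{q_I}+\frac{(\mathbf 1\{j(\pi)=I\}-w_I)\,(g_I-g_0)}{q_I}.\tag{3}$$
If nothing is bought, keep only the first term.

### 5.3 Second opinions

Let $\gamma=7040\eta\le1/4$. Number the available experts $1,\dots,K'$ by nonincreasing fee, and relabel the free action as $K'+1$. If $K'=0$, predict freely. Otherwise define
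$$\Phi=\max_{2\le k\le K'}\min\Big\{\eta k,\ \sqrt{\eta k\beta_{k-1}\beta_k}\Big\},\qquad k_0=\max\{1,\lfloor\Phi/\eta\rfloor\},$$
where an empty maximum is zero. Actions $1,\dots,k_0$ form the *head* and the others form the *tail*. Every tail action has $\eta k>\Phi$, so
$$\beta_k\le\Phi/\sqrt{\eta k}\qquad(k>k_0).\tag{4}$$
If $\Phi<\eta$, then $k_0=1$ and $\sqrt{\eta\beta_1\beta_2}\le\Phi$.

**Cheaper references.** Let $\bar w$ be $w$ conditioned on the tail. If the tail has no weight, skip this step. Put $U_j=\sum_{i\ge j}\bar w_i$, and give tail action $j$ the interval $(U_{j+1},U_j]$. For $s\ge0$, define the level
$$\mathcal L_s=\{j>k_0:\ w_j>0,\ 2^{-s-1}<U_j\le2^{-s}\}.$$
Let $\nu_s$ be the law of the action whose interval contains a uniform point of $(2^{-s-2},2^{-s-1}]$. For a nonempty level put $k_s=\max\mathcal L_s$. The construction gives
$$\bar w(\mathcal L_s)\le2^{-s},\qquad \sum_s2^{-s}\nu_s\le4\bar w,\qquad \nu_s(i)=0\ \text{ for } i<k_s.\tag{5}$$

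**Comparisons.** A comparison $e$ consists of two laws $\mu_e,\nu_e$ on actions, a coefficient function $\psi_e$, and bounds $a_e\ge b_e$ on the fees charged under the two laws. Its *load* is $v_e=\sum_jw_j\psi_e(j)^2$. We use those of the following comparisons that have positive load.

| Type | $(\mu_e,\nu_e)$ | $\psi_e(i)$ | $(a_e,b_e)$ |
|---|---|---|---|
| 1: each $j\in\mathcal L_s$ | (point mass at $j$, $\nu_s$) | $\mathbf 1\{i=j\}$ | $(\beta_j,\beta_{k_s})$ |
| 2: each level $s$ | $(\bar w,\nu_s)$ | $-\mathbf 1\{i\in\mathcal L_s\}$ | $(\beta_{k_0+1},\beta_{k_0+1})$ |
| 3: only if $\Phi<\eta$ | (point mass at $1$, $\bar w$) | $\mathbf 1\{i=1\}-w_1$ | $(\beta_1,\beta_2)$ |

For each comparison set
$$u_e=v_e/22,\qquad x_e=\min\Big\{u_e,\sqrt{\gamma u_ea_e/b_e}\Big\},\qquad y_e=\min\{u_e,\gamma u_e/x_e\},$$
with $x_e=u_e$ when $b_e=0$.

**Acquisition.** Draw one of the following mutually exclusive modes.

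- *Audit*, with probability $\gamma$: buy every answer, draw $J\sim w$, and predict $m_J$.
- *Pair $e$*, with probability $x_e+y_e$: draw $I\sim\mu_e$ and $J\sim\nu_e$ independently, buy both, and predict $(x_em_I+y_em_J)/(x_e+y_e)$.
- *Solo $j$*, with probability $q_j=(1-\gamma)w_j-\sum_e(x_e\mu_e(j)+y_e\nu_e(j))$: take action $j$ and predict $m_j$.

Appendix A.3 shows that $q_j\ge w_j/4$.

**Estimates.** Write $g(\mu)=\sum_j\mu(j)g_j$ and
$$\widehat\Delta_e=\frac{\mathbf 1\{\text{pair }e\}(g_I-g_J)+\mathbf 1\{\text{audit}\}(g(\mu_e)-g(\nu_e))}{x_e+y_e+\gamma}.$$
Partition the actions into groups: each head action is a group, and the tail is one group. If $\Phi\ge\eta$ and the mode is solo $J$, put $O_j=w_Jg_J/(q_Jw(\mathcal G))$ for every $j$ in the group $\mathcal G$ of $J$. In all other cases put $O_j=0$. For $j=j(\pi)$, set
$$\widehat C(\pi)=\beta_j+\frac{\mathbf 1\{\text{audit}\}}{\gamma}\big(\ell(z(\pi))-g_j\big)+\sum_e\psi_e(j)\widehat\Delta_e+O_j.\tag{6}$$

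## 6 Theory

### 6.1 Regret guarantees

**Theorem 1 (One purchase).** *Let $0<\eta\le1/(100K)$. With probability at least $1-\delta$, the algorithm of Section 5.2 satisfies, for all $\pi\in\Pi$,*
$$\operatorname{Reg}_T(\pi)\le\frac{2L}\eta+106\,\eta\sum_{t\le T}B_t+100(K-1)\,\eta\,G(\pi).$$
*If $B_t\le B$ and $G(\pi)\le G$ always hold, then either a suitable $\eta$ or free prediction gives*
$$\operatorname{Reg}_T(\pi)\lesssim\min\Big\{G,\ L+\sqrt{L(BT+(K-1)G)}\Big\}.$$

The term $(K-1)G$ is an opportunity cost. While trying one expert, the learner forgoes the saving from another. Second opinions remove this cost. For fixed fees $\beta_1\ge\dots\ge\beta_K$ with sum $B$, define
$$\rho(L)=L+\sqrt{LBT}+\max_{2\le k\le K}\min\Big\{\sqrt{kLT},\ (k\beta_{k-1}\beta_kLT^2)^{1/3}\Big\}.$$

**Theorem 2 (Second opinions).** *Let $0<\eta\le1/30000$. With probability at least $1-\delta$, the algorithm of Section 5.3 satisfies, for all $\pi\in\Pi$,*
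$$\operatorname{Reg}_T(\pi)\lesssim\frac L\eta+\sum_{t\le T}(\eta B_t+\Phi_t).$$
*For fixed fees and arbitrary availability, $\eta=L/(30000\rho(L))$ gives $\operatorname{Reg}_T(\pi)\lesssim\rho(L)$.*

Fixing $\eta$ and integrating over $\delta$ gives both theorems in expectation, with $L=1+\log(2|\Pi|)$. For $K\ge2$ equal fees $\beta$ and $T\ge KL$, the rate $\rho$ has four regimes.

| Fee | Order of regret |
|---|---|
| $\beta\le L/(KT)$ | $L$ |
| $L/(KT)\le\beta\le KL/T$ | $\sqrt{KL\beta T}$ |
| $KL/T\le\beta\le(KL/T)^{1/4}$ | $(KL)^{1/3}(\beta T)^{2/3}$ |
| $\beta\ge(KL/T)^{1/4}$ | $\sqrt{KLT}$ |

**Proof idea.** Consider two equally weighted experts. A pair bought with probability $x+y$ gains $xy/(x+y)$ times the squared disagreement, by (1). The estimate of their loss difference is charged about $\eta/(x+y)$ times the same quantity. The two cancel when $xy\approx\eta$, whatever the disagreement is. The extra fees $y\beta_1+x\beta_2$ are then about $\sqrt{\eta\beta_1\beta_2}$, and balancing against $L/\eta$ gives the exponent $2/3$. The levels arrange these pairs so that their fees sum geometrically. Appendix A has the details.

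### 6.2 Lower bounds

Let $\Pi_n$ be the class of all routers that map each context in $\{1,\dots,n\}$ to an action, predict freely on an extra context $0$, and deploy answers unchanged. Then $\log|\Pi_n|=n\log(K+1)$.

**Theorem 3 (Minimax lower bounds).** *Fix fees $1/2\ge\beta_1\ge\dots\ge\beta_K\ge0$, an integer $1\le n\le T$, and $0<G\le T$. For every learner there are independent rounds, with all experts available, and a router $\pi\in\Pi_n$ such that:*

1. *in the direct protocol, $\mathbb E\operatorname{Reg}_T(\pi)\gtrsim\min\{G,\sqrt{nT}\}$;*
2. *in the single protocol, $\mathbb E\operatorname{Reg}_T(\pi)\gtrsim\min\{G,\ n+\sqrt{n(BT+(K-1)G)}\}$;*
3. *in the open protocol, $\mathbb E\operatorname{Reg}_T(\pi)\gtrsim\min\{T,\rho(n)\}$.*

*In parts 1 and 2, no router in $\Pi_n$ saves more than $G$.*

Theorems 1 and 2 are therefore tight up to $O(\log(K+1))$, and up to a constant for fixed $K$. Part 3 also shows that buying answers adaptively cannot improve the order, since the algorithm chooses all its purchases at once.

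**Proof idea.** The main task in part 3 is to prevent the learner from profiting by combining answers. We arrange the experts in a chain, each a noisier copy of the next more expensive one, with accuracy exactly offsetting the fee. A small independent perturbation of each answer then hides which expert is best. Appendix B has the details.

**Comparison with direct deferral.** Montreuil et al. (2026) show that correction beats direct deferral when the oracle gains enough from correcting. Theorems 1 and 3 reveal a second benefit, which holds against routers that never correct. With one expert, correction lowers the minimax regret against $\Pi_n$ from at least order $\sqrt{nT}$ to order $n+\sqrt{n\beta T}$.

### 6.3 The conditional response oracle

In Montreuil et al. (2026), $|Y_t-h_t|\le R$ and $|M_{t,j}-h_t|\le D$. A response predicts $M+(R+D)\,a^\top\phi(M-h)$, where $\|a\|_2\le1$ and $\|\phi\|_2\le1$. Their oracle knows the conditional law and picks the best action and response on each round. They make two assumptions, both involving public features of norm at most one.

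- An optimal $a$ for expert $j$ is obtained by applying a fixed matrix $\Theta_j^*$, with $\|\Theta_j^*\|_F\le1$, to the features.
- The free risk and the optimal queried risks are linear in the features, with parameters of known bounded norm.

Let $d$ be the total number of unknown coordinates in these models.

**Corollary 4.** *Under these assumptions, Theorems 1 and 2 bound the pseudo-regret against the conditional response oracle, with $L=O(d\log(T+1)+\log(1/\delta))$. The hidden constant depends on $R$, $D$ and the norm bounds.*

For fixed problem parameters and one expert, their $O(\sqrt T\log(T+1))$ bound thus becomes $O(\log T+\sqrt{\beta T\log T})$, still with at most one purchase per round. Unlike their algorithm, ours is randomized, enumerates a class exponential in $d$, and may deploy responses outside the coefficient ball. The response dimension also enters our leading term.

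The fee dependence cannot be improved under their assumptions. For $n=1$, the instances in Appendices B.3 and B.5 are i.i.d., so they satisfy both assumptions with constant response features and one-hot risk features. Their oracle is at least as good as every direct action.

## 7 Conclusion

When answers can be corrected, the cost of learning whom to ask falls with the price of asking. With one purchase per round, an opportunity cost remains. Paid second opinions replace it with a term that involves products of consecutive fees. We leave open the factor $\log(K+1)$, tuning without knowledge of $B$ and $G$, and efficient implementations for large policy classes. The constants are not optimized, and we report no experiments.

### AI use statement

A language model produced the results and text of this paper. The proofs have not been machine-checked or refereed.

## Appendix A Proof of the regret guarantees

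### A.1 Proof of Lemma 1

Let $Z_t=\sum_\pi p_t(\pi)/(1+\eta\widehat C_t(\pi))$. Since $p_{T+1}(\pi)\le1$,
$$-\sum_t\log Z_t\le\log|\Pi|+\sum_t\log\big(1+\eta\widehat C_t(\pi)\big).$$
For positive $\mathcal F_{t+1}$-measurable variables $X_t$, we have $\mathbb E_tX_t\le\exp(\mathbb E_tX_t-1)$. The product $\prod_tX_t\exp(1-\mathbb E_tX_t)$ therefore has mean at most one. By Markov's inequality, with probability at least $1-\zeta$,
$$\sum_t\log X_t\le\sum_t(\mathbb E_tX_t-1)+\log(1/\zeta).$$
Apply this to $Z_t$ with $\zeta=\delta/2$, and to each $1+\eta\widehat C_t(\pi)$ with $\zeta=\delta/(2|\Pi|)$. On the common event,
$$\sum_t(1-\mathbb E_tZ_t)\le\eta\sum_t\mathbb E_t\widehat C_t(\pi)+2L.$$
For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$. Hence $1-Z_t\ge\eta\sum_{\pi'}p_t(\pi')\widehat C_t(\pi')-2\eta^2Q_t$. Substitute and divide by $\eta$. The policy-independent terms in the means cancel. ∎

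In the next two subsections, $\mathbb E$ averages over the learner's randomness in one round, with the history, outcome and answers fixed.

### A.2 Proof of Theorem 1

**Estimates.** The mean of (3) is $C(\pi)-g_0-\sum_jw_j(g_j-g_0)$. Since $q_j\ge\gamma$, we have $\eta\widehat C\ge-8\eta/\gamma\ge-1/2$. Thus Lemma 1 applies.

Put $H=\gamma\sum_{j\ne0}w_j(1-w_j)m_j^2/q_j$. Square the three terms of (3) separately. Using the Lipschitz bound and $\sum_jw_j\beta_j^2\le B$ gives
$$2\eta\,\mathbb EQ\le6\eta\big[B+16V/\gamma+16H/\gamma\big]\le6\eta B+V+H.$$

**One-round comparison.** By (1), $\ell(\lambda m)=\lambda\ell(m)+(1-\lambda)\ell(0)-\lambda(1-\lambda)m^2$. Also $q_j\lambda_j=(1-\kappa)w_j$ and $q_j(1-\lambda_j)=\gamma(1-w_j)$. With (2), these identities give
$$\mathbb EC-g_0\le(1-\kappa)\big[\bar C-V-H-g_0\big]+\gamma B\le(1-\kappa)\big[\bar C-2\eta\,\mathbb EQ-g_0\big]+106\eta B.$$
Sum over rounds and apply Lemma 1:
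$$\sum_t\mathbb E_t[C_t-\ell_t(0)]\le(1-\kappa)\big(2L/\eta-G(\pi)\big)+106\eta\sum_tB_t.$$
Adding $G(\pi)$ proves the first claim.

**Tuning.** Take $\eta=\min\{1/(100K),\sqrt{L/(BT+(K-1)G)}\}$. The regret is then $\lesssim KL+\sqrt{L(BT+(K-1)G)}$. If $G\ge(K-1)L$, the square root is at least $(K-1)L$ and absorbs that term. If $G<(K-1)L$, the square root is at least $G$. Whenever $G$ is the smaller term of the claimed minimum, free prediction attains it. ∎

### A.3 Proof of Theorem 2

**Feasibility.** By (5), $\sum_sw(\mathcal L_s)\nu_s\le4w$ coordinatewise. Types 1 and 2 therefore each contribute at most $5w$ to $\sum_ev_e(\mu_e+\nu_e)$. Type 3 has load $w_1(1-w_1)$ and contributes at most $w$. Since $x_e,y_e\le v_e/22$ and $\gamma\le1/4$, we get $q_j\ge w_j/4$. The mode probabilities sum to one by the definition of $q_j$.

**Estimates.** We have $\mathbb E\widehat\Delta_e=g(\mu_e)-g(\nu_e)$. Types 1 and 2 together contribute $g_j-g(\bar w)$ to the mean of (6) for a tail action, and nothing for a head action.

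- If $\Phi\ge\eta$, then $\mathbb EO_j$ is $g_j$ in the head and $g(\bar w)$ in the tail. The last two terms of (6) have total mean $g_j$.
- If $\Phi<\eta$, type 3 brings their total mean to $g_j-\sum_iw_ig_i$ for every action of positive weight.

At most three comparisons involve any one action, $|\widehat\Delta_e|\le4/\gamma$, and $O_j\ge0$. Hence $\eta\widehat C\ge-16\eta/\gamma\ge-1/2$, and Lemma 1 applies.

**Second moment.** Let $D_e=\mathbb E(m_I-m_J)^2$ for independent $I\sim\mu_e$ and $J\sim\nu_e$. The Lipschitz bound and Jensen's inequality give $\mathbb E\widehat\Delta_e^2\le16D_e/(x_e+y_e+\gamma)$.

Each group contributes at most $64$ to $\sum_jw_j\mathbb EO_j^2$, because $g_J\le4$ and $q_J\ge w_J/4$. This term is present only if $\Phi\ge\eta$, and then $\eta(k_0+1)\le2\Phi$. For each policy, (6) has at most five nonzero summands. Therefore
$$2\eta\,\mathbb EQ\le10\eta B+\frac{160\eta}\gamma V+\sum_e\frac{160\eta v_e}{x_e+y_e+\gamma}D_e+1280\,\Phi.$$
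Now $160\eta v_e=\gamma u_e/2$. If $u_e\le\gamma$, then $x_e=y_e=u_e$. Otherwise $x_e\ge\sqrt{\gamma u_e}$ and $x_ey_e=\gamma u_e$. In both cases the coefficient of $D_e$ is at most $x_ey_e/(x_e+y_e)$. Thus
$$2\eta\,\mathbb EQ\le V+\sum_e\frac{x_ey_e}{x_e+y_e}D_e+10\eta B+1280\,\Phi.\tag{7}$$

**Cost.** Across all modes, action $j$ receives expected weight exactly $w_j$ in the prediction. Apply (1) to each pair, and count the fees not already included in $\sum_jw_j\beta_j$:
$$\mathbb EC\le\sum_jw_j(g_j+\beta_j)-\sum_e\frac{x_ey_e}{x_e+y_e}D_e+\gamma B+\sum_e(y_ea_e+x_eb_e).\tag{8}$$
The same two cases for $u_e$ give
$$y_ea_e+x_eb_e\le2\sqrt{\gamma v_ea_eb_e}+2a_e\min\{v_e,\gamma\}.$$
We sum this bound over each type, using $\gamma\lesssim\eta$.

*Type 1.* The second terms total at most $2\gamma B$. By (4) and $\sum_{j\le k}j^{-1/2}\le2\sqrt k$, every tail index $k$ satisfies $\beta_k\sum_{k_0<j\le k}\beta_j\le2\Phi^2/\eta$. Cauchy–Schwarz and (5) then give
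$$\sum_{j\in\mathcal L_s}\sqrt{\gamma w_j\beta_j\beta_{k_s}}\le\sqrt{\gamma\,2^{-s}\cdot2\Phi^2/\eta}\lesssim2^{-s/2}\Phi.$$

*Type 2.* Since $\min\{v,\gamma\}\le\sqrt{\gamma v}$, level $s$ costs at most $4\beta_{k_0+1}\sqrt{\gamma2^{-s}}\lesssim2^{-s/2}\Phi$.

*Type 3.* The cost is at most $2\sqrt{\gamma\beta_1\beta_2}+2\gamma\beta_1\lesssim\Phi+\eta B$.

Adding (7) and (8) and using (2), we obtain
$$\mathbb EC+2\eta\,\mathbb EQ-\bar C\lesssim\eta B+\Phi.$$
Lemma 1 now proves the first claim.

**Tuning.** The $k$-th largest available fee is at most $\beta_k$. With $\rho=\rho(L)$ and $\eta=L/(30000\rho)$, we have $L/\eta\lesssim\rho$ and $\eta BT\le\rho$. For each $k\ge2$, either $\rho^2\ge kLT$ or $\rho^3\ge k\beta_{k-1}\beta_kLT^2$. The first case gives $T\eta k\le\rho$, and the second gives $T\sqrt{\eta k\beta_{k-1}\beta_k}\le\rho$. Hence $T\Phi_t\le\rho$ on every round. ∎

### A.4 Proof of Corollary 4

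Discard experts with fees of at least $R^2$, which cannot improve on free prediction. Take $\varepsilon$-nets of the balls containing the risk parameters and the matrices $\Theta_j^*$. Each tuple of net points defines a policy. It chooses the action with the smallest modelled risk plus fee and applies the corresponding clipped response.

Consider the tuple nearest to the true parameters. Its modelled risks are within $\Lambda\varepsilon$ of the true optimal risks, and its responses are within $\Lambda\varepsilon$ of optimal in risk. Here $\Lambda$ depends only on $R$ and $D$, because all features and residuals are bounded. The policy's conditional cost thus exceeds the oracle's by at most $3\Lambda\varepsilon$ per round.

With $\varepsilon=1/(3\Lambda T)$ the total excess is at most one. The volume bound for nets gives $\log|\Pi|=O(d\log(T+1))$. ∎

## Appendix B Proof of the lower bounds

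### B.1 Reduction to one block

Split the horizon into $n$ blocks of $N=\lfloor T/n\rfloor\ge T/(2n)$ rounds, with context $i$ in block $i$. Any round may instead be made *idle*: it has context $0$, and its outcome and all answers are zero. Regret on idle rounds is nonnegative. Leftover rounds are idle.

Put $G'=G/n\le2N$. Suppose every randomized learner has expected regret at least $r$ on some one-block environment, against the best direct action. Choose the environments of the blocks in order, treating earlier blocks as part of the learner's randomness. This gives regret at least $nr$ against $\Pi_n$. If each block allows a saving of at most $G'$, the total saving is at most $G$.

Let $\Gamma_2=\beta_1\beta_2$ and $\Gamma_k=k\beta_k^2$ for $k\ge3$. We prove the following one-block bounds, up to universal constants. In (a)–(d), savings are at most $G'$.

- **(a)** $\min\{G',1\}$, in every protocol.
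- **(b)** $\min\{G',N,BN,\sqrt{BN}\}$, in every protocol.
- **(c)** $\min\{G',\sqrt{KG'}\}$, in the single protocol with $K\ge2$.
- **(d)** $\min\{G',\sqrt N\}$, in the direct protocol.
- **(e)** $\min\{\beta_kN,\sqrt{kN},(\Gamma_kN^2)^{1/3}\}$, in the open protocol, for each $2\le k\le K$.

Bound (d) gives part 1 of Theorem 3. Bounds (a) and (b) together give $\min\{G',1+\sqrt{BN}\}$, and adding (c) gives part 2.

For part 3, take $G=T$. Let $x=(\Gamma_kN^2)^{1/3}$ and note that $\Gamma_k\le B\beta_k$. If $\beta_kN<x$, then $x^3\le BN\cdot\beta_kN\le BNx$, so $x\le\sqrt{BN}$. In that case (a) and (b) already give $\min\{N,x\}$. So the entry $\beta_kN$ in (e) may be replaced by $N$.

Finally, $k\beta_{k-1}\beta_k$ equals $2\Gamma_2$ for $k=2$ and is at most $3\Gamma_{k-1}$ for $k\ge3$. Every term of $\rho(n)$ is therefore covered.

### B.2 A testing lemma

Treat the learner's random seed as part of its history. On each round it then uses a deterministic *strategy* $\sigma$ for buying and predicting. Consider one-round laws $P_0,P_1,\dots,P_m$. Let $r_j(\sigma)$ be the expected excess cost over the best direct action under $P_j$. Let $\mathrm{KL}_j(\sigma)$ be the divergence of the round's observations under $P_0$ from those under $P_j$.

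**Lemma 2.** *Let $\mu$ be a distribution on $\{1,\dots,m\}$, let $\Delta>0$, and let $s_j(\sigma)\in[0,1]$. Suppose every allowed strategy satisfies*
$$r_j\ge\Delta\Big(\frac34-s_j\Big)\ \ (j\ge1),\qquad\sum_j\mu_js_j\le\frac12+\frac{r_0}\Delta,\qquad\sum_j\mu_j\mathrm{KL}_j\le\frac{1+r_0/\Delta}{64N}.\tag{9}$$
*Then every learner has expected regret at least $N\Delta/16$ on $N$ i.i.d. rounds from one of the laws.*

*Proof.* Suppose the regret under $P_0$ is below $N\Delta/16$. By the chain rule, the $\mu$-average divergence of the whole interaction is at most $17/1024$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $0.092$.

Let $\bar s_j=N^{-1}\sum_ts_j(\sigma_t)\in[0,1]$. Then
$$\sum_j\mu_j\,\mathbb E_{P_j}\bar s_j\le\tfrac12+\tfrac1{16}+0.092<\tfrac{11}{16}.$$
The first condition in (9) gives average regret at least $N\Delta/16$. ∎

We repeatedly use $\mathrm{KL}(P\|P')\le\sum_\omega(P(\omega)-P'(\omega))^2/P'(\omega)$. For Bernoulli laws with means $p,p'$, the right side is $(p-p')^2/(p'(1-p'))$.

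### B.3 Experts that occasionally reveal the outcome

Let $Y$ be a uniform sign. Let $M_i=Y\zeta_i$, where the $\zeta_i$ are independent Bernoulli$(\theta_i)$ variables. Direct action $i$ costs $1-\theta_i+\beta_i$, and free prediction costs $1$.

Let $s_i$ be the probability of buying answer $i$. The decision to buy it is independent of $\zeta_i$, so $s_i$ does not depend on $\theta_i$. If no purchased answer is nonzero, $Y$ remains uniform and the expected loss is at least one. A union bound shows that every strategy has expected cost at least
$$1+\sum_is_i(\beta_i-\theta_i).\tag{10}$$
If only $\theta_j$ is changed, the chain rule shows that $\mathrm{KL}_j$ is $s_j$ times the corresponding Bernoulli divergence.

**Proof of (b).** Assume $B>0$. Put
$$\Delta=\varepsilon=\tfrac1{32}\min\{G'/N,\ 1,\ B,\ \sqrt{B/N}\},\qquad\mu_j=\beta_j/B.$$
Under $P_0$ let $\theta_i=(\beta_i-\varepsilon)_+$. Under $P_j$ change $\theta_j$ to $\beta_j+\varepsilon\le3/4$. Savings are at most $N\varepsilon\le G'$.

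By (10), $r_j\ge\varepsilon(1-s_j)$ and $r_0\ge\sum_is_i\min\{\beta_i,\varepsilon\}$. Since $\varepsilon\le B$, we have $\mu_j\le\min\{\beta_j,\varepsilon\}/\varepsilon$. This gives the second condition in (9). Also $\mathrm{KL}_j\le16s_j\varepsilon^2/\max\{\beta_j,\varepsilon\}$, so
$$\sum_j\mu_j\mathrm{KL}_j\le\frac{16\varepsilon}B\sum_js_j\min\{\beta_j,\varepsilon\}\le\frac{16\varepsilon r_0}B\le\frac{r_0}{64N\varepsilon}.$$
Lemma 2 applies. ∎

**Proof of (c).** Put $g=\frac18\min\{G'/N,1\}$ and $\Delta=\varepsilon=\min\{g,\frac1{16}\sqrt{Kg/N}\}$, and let $\mu$ be uniform. Under $P_0$ let $\theta_i=\beta_i+g$. Under $P_j$ add $\varepsilon$ to $\theta_j$. Savings are at most $2gN\le G'$.

In the single protocol $\sum_is_i\le1$. Hence (10) gives $r_0\ge0$ and $r_j\ge\varepsilon(1-s_j)$. Moreover $\sum_j\mu_js_j\le1/2$, and $\sum_j\mu_j\mathrm{KL}_j\le4\varepsilon^2/(Kg)\le1/(64N)$. Lemma 2 applies. ∎

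### B.4 Constant answers

In both constructions here, every expert other than expert 1 answers zero.

**Proof of (a).** Use one round and leave the others idle. Expert 1 answers $a$, where $a^2=\beta_1+\min\{G',1/2\}$. The outcome is $a$ in one environment and $-a$ in the other.

The learner cannot distinguish them before predicting, so its average loss is at least $a^2$. The best direct costs are $\beta_1$ and $a^2$, respectively. The average regret is thus at least $\frac12\min\{G',1/2\}$, and the saving is at most $G'$. ∎

**Proof of (d).** Expert 1 answers $1$. Let $\varepsilon=\min\{G'/(2N),1/(50\sqrt N)\}$. The outcome is Bernoulli, with mean $(1+\beta_1)/2-\varepsilon$ under $P_0$ and $(1+\beta_1)/2+\varepsilon$ under $P_1$.

Let $s_1$ indicate that the answer of expert 1 is deployed. Then $r_0\ge2\varepsilon s_1$, $r_1\ge2\varepsilon(1-s_1)$, and $\mathrm{KL}_1\le23\varepsilon^2\le1/(64N)$. Savings are at most $2\varepsilon N\le G'$. Apply Lemma 2 with $\Delta=2\varepsilon$. ∎

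### B.5 A chain of experts

We prove (e). Fix $k\ge2$ and assume $b=\beta_k>0$. Experts with index above $k$ answer zero. Buying them gives no information, so we ignore those purchases. For $i\le k$ put
$$a_i=\sqrt{1/4+\beta_i}\in[1/2,\sqrt3/2].$$
Let $Y$ be a uniform sign and let $M_i=a_iY\xi_i$, where the vector $\xi$ of signs is independent of $Y$. If $\mathbb E\xi_i=a_i$, direct action $i$ costs $1-a_i^2+\beta_i=3/4$. Write $\mathcal S\subseteq\{1,\dots,k\}$ for the set of answers bought in a round.

**The unperturbed chain.** Let $\xi_1^\circ$ have mean $a_1$. Let $\xi_{i+1}^\circ=\xi_i^\circ F_i$, where the $F_i$ are independent signs with means $a_{i+1}/a_i$.

When $\xi=\xi^\circ$, the variables $Y,M_1,\dots,M_k$ form a Markov chain. Purchases depend only on answers already seen and on independent randomness. So, given any transcript with $\mathcal S\neq\emptyset$, the posterior mean of $Y$ is $M_i$ for $i=\min\mathcal S$. The conditional loss is then at least $1-a_i^2=3/4-\beta_i$. Adding the fees, every adaptive randomized strategy has conditional cost at least
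$$3/4+b(|\mathcal S|-1).\tag{11}$$

**The laws.** Under $P_0$, *flag* each $i\le k$ independently with probability $b/4$. An unflagged expert has $\xi_i=\xi_i^\circ$. A flagged expert gets a fresh independent sign with mean $a_i$.

Let $\varepsilon\le b/64$. Under $P_j$, the fresh sign of expert $j$ has mean $a_j+4\varepsilon/b$ instead. Every fresh sign takes each value with probability at least $1/32$. Under $P_j$ we have $\mathbb E\xi_j=a_j+\varepsilon$, and the best direct cost is $3/4-2a_j\varepsilon$. Under $P_0$ it is $3/4$.

**Costs.** A strategy that buys none of the first $k$ answers costs at least $1$ and learns nothing about $j$. Otherwise let $I$ be its first such purchase, and put $s_j=\mathbf 1\{I=j\}$. Under every law, the sign $S=Y\xi_I$ of the first answer is uniform and independent of $\xi$ and the flags. We condition on $S$, which determines whether a second answer is bought. Then $Y=S\xi_I$ and $M_i=a_iS\xi_I\xi_i$.

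If only one answer is bought, the conditional cost is at least $1-(\mathbb E\xi_I)^2+\beta_I$. This equals $3/4$ under $P_0$, and $3/4-(2a_j\varepsilon+\varepsilon^2)s_j$ under $P_j$.

If a second answer is bought, compare with the following run on the unperturbed chain. It uses the same $S$, $\xi^\circ$ and strategy. It treats the flags as private coins, and at its first flagged purchase it pays the fee, stops and predicts $0$. Let $\mathcal S'$ be its set of purchases.

The two runs agree until that stop, so $\mathcal S'\subseteq\mathcal S$. The stop has probability $(b/4)\mathbb E|\mathcal S'|$ and gives the comparison run a loss of one. The original run pays at least $b$ for each answer in $\mathcal S\setminus\mathcal S'$. By (11), under every one of the laws its conditional cost is at least
$$\frac34+b(\mathbb E|\mathcal S'|-1)-\frac b4\mathbb E|\mathcal S'|+b\,\mathbb E(|\mathcal S|-|\mathcal S'|)\ \ge\ \frac34+\frac b4\mathbb E|\mathcal S|.$$
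The inequality uses $|\mathcal S'|\le|\mathcal S|$ and $|\mathcal S|\ge2$.

Combining the cases and using $2a_j\ge1$ gives
$$r_j\ge\varepsilon\Big(\frac34-s_j\Big),\qquad r_0\ge\frac b4\,\mathbb E_{P_0}\big[|\mathcal S|\,\mathbf 1\{|\mathcal S|\ge2\}\big].\tag{12}$$

**Information.** Given $S$, the round reveals exactly the signs $(\xi_i)_{i\in\mathcal S}$. If only one answer is bought, the divergence is at most $s_j\varepsilon^2/(1-(a_j+\varepsilon)^2)\le5\varepsilon^2s_j$.

If more are bought, also reveal $\xi^\circ$, which can only increase the divergence. Given $\xi^\circ$, the $\xi_i$ are independent and only the law of $\xi_j$ changes. The probability that $\xi_j\ne\xi_j^\circ$ changes by $\varepsilon/2$, and under $P_j$ it lies in $[b/128,1/8]$. The divergence is therefore at most $37\varepsilon^2/b$ times the probability that $j$ is bought. With $\mu$ uniform on $\{1,\dots,k\}$, (12) gives
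$$\sum_j\mu_j\mathrm{KL}_j\le\frac{5\varepsilon^2}k+\frac{148\,\varepsilon^2r_0}{kb^2}.$$

For $k=2$ we sharpen the last term. Under $P_j$, each of the four values of $(\xi_1,\xi_2)$ has probability $\gtrsim\beta_1$, for two reasons.

- Each value of $\xi_1^\circ$ has probability at least $1/16$, and $\Pr(F_1=-1)=(1-a_2/a_1)/2$ lies in $[(\beta_1-\beta_2)/3,\,1/2]$. The event of no flags thus gives each value probability $\gtrsim\beta_1-\beta_2$.
- The event that only expert 2 is flagged gives each value probability $\gtrsim\beta_2$.

Each of the four probabilities differs between $P_0$ and $P_j$ by at most $\varepsilon/2$. A round with two purchases thus has divergence $\lesssim\varepsilon^2/\beta_1$. By (12), such a round has probability at most $2r_0/\beta_2$. For every $k\ge2$, we conclude that
$$\sum_j\mu_j\mathrm{KL}_j\lesssim\frac{\varepsilon^2}k+\frac{\varepsilon^2r_0}{\Gamma_k}.$$

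**Conclusion.** We have $\sum_j\mu_js_j\le1/k\le1/2$. For a small enough universal $c>0$, the choice
$$\Delta=\varepsilon=c\min\Big\{b,\ \sqrt{k/N},\ (\Gamma_k/N)^{1/3}\Big\}$$
satisfies all of (9). Lemma 2 gives (e), which completes the proof of Theorem 3. ∎
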